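# An Optimal Single-Sample Prophet Inequality for Sparse Packing via Coin-Betting on Truncated Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In online resource allocation, buyers arrive one at a time and compete for $m$ resources of capacity $B$. Suppose that the seller has one sample from each buyer's distribution and that an adversary chooses the arrival order. A $(1-\varepsilon)$-approximation of the optimal welfare is known when $B\gtrsim\varepsilon^{-2}\log(m/\varepsilon)$. We show that the number of resources is irrelevant. If each way of serving a buyer uses at most $d$ resources, then $B\gtrsim\varepsilon^{-2}\log(2d)$ suffices. This matches the lower bound for known distributions, and it extends the sparsity guarantee for random-order arrivals to adversarial orders. Our algorithm solves no linear program, runs in nearly linear time, and assumes nothing about the values. Its main component is a coin-betting algorithm for truncated linear losses that starts with *no wealth* and is financed by the heights of the losses. With it, each resource finds the scale of its own price.

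## 1 Introduction

We consider online resource allocation with a single sample. A seller has $m$ resources, each of capacity $B$, and faces $n$ buyers. A *request* is a finite set of options $(v,\mathbf a)\in[0,\infty)\times[0,1]^m$ that contains $(0,\mathbf 0)$. The option $(v,\mathbf a)$ yields value $v$ and consumes $a_i$ units of resource $i$. The request $r_j$ of buyer $j$ is drawn from an unknown distribution $\mathcal D_j$, independently of the other buyers. The seller is given one independent sample $\tilde r_j\sim\mathcal D_j$ for each $j$. The buyers then arrive in adversarial order, and each is irrevocably assigned one option, subject to the capacities. We compare the total value $\mathrm{ALG}$ with the best fractional allocation in hindsight, $\mathrm{OPT}$.

With large capacities, one sample is enough to approach the optimum. Ghuge et al. (2025) proved this for capacities polynomial in $1/\varepsilon$ and $\log(nm)$. Faw et al. (2026) lowered the requirement to $B=\Omega(\varepsilon^{-2}\log(m/\varepsilon))$, which is the best bound we know of.

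For a fixed capacity, these guarantees become empty as the market grows. Yet, in many markets each option touches only a few resources. Let $d\ge1$ be the *column sparsity*, a bound on the number of nonzero entries of each $\mathbf a$. Generalized assignment has $d=1$, capacitated matching with edge arrivals has $d=2$, and in routing $d$ is the length of a path. When the arrival order is uniformly random, Kesselheim et al. (2018) obtain the ratio $1-O(\sqrt{\log(2d)/B})$ for every $m$. This raises the question of whether one sample can replace the random order. To our knowledge, no single-sample ratio that tends to $1$ uniformly in $m$ was known, even for generalized assignment.

We answer the question positively. Our algorithm guarantees
$$
\mathbb E[\mathrm{ALG}]\ \ge\ \left(1-O\left(\sqrt{\frac{1+\ln d}{B}}\right)\right)\mathbb E[\mathrm{OPT}], \tag{1}
$$
with a universal constant. A buyer may have any number of options, and together these may involve all the resources. The adversary may choose the order after seeing the samples, the requests, and the random bits of the algorithm.

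The tool comes from parameter-free online learning. Chen et al. (2022) showed that coin-betting can exploit the corner of a *truncated* linear loss. They modify the definition of wealth, and they replace the gradient with a shrunken copy. The utility of a buyer, as a function of the prices, is a loss truncated at zero. We use the truncation to remove the initial wealth of the bettor, a parameter that would otherwise bring $\log m$ into the bound.

In summary, our main contribution is a single-sample prophet inequality with the optimal dependence on sparsity and capacity, and no dependence on any other parameter.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 explains the obstacles to removing $m$. Sections 5 and 6 treat a single resource: the former learns a price, and the latter enforces the capacity. Section 7 combines them to obtain (1). Complete proofs are in the Appendix.

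## 2 Related work

**Prophet Inequalities from Samples.** Azar et al. (2014) introduced the single-sample model. Their *rehearsal* algorithm has ratio $1-O(1/\sqrt B)$ for one resource and unit demands. Our Algorithm 2 is a variant of it for items of different sizes. Constant ratios are known for a single item (Rubinstein et al., 2020), matchings (Caramanis et al., 2022), and XOS auctions (Dütting et al., 2024). The closest results to ours are those of Ghuge et al. (2025) and Faw et al. (2026) described above. Teng and Wang (2026) learn a sequence of price vectors from polynomially many queries and then post these vectors to fresh buyers. We also replay learned prices, and we claim no novelty for this online-to-batch step.

**Random-Order Packing.** Multiplicative price updates give near-optimal ratios for i.i.d. or random-order requests when the capacities are logarithmic in $m$ (Agrawal and Devanur, 2015; Gupta and Molinaro, 2016; Devanur et al., 2019). Kesselheim et al. (2018) replace $m$ with $d$ by solving a linear program at each arrival. We borrow their sampling lemma, and we include a short proof.

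**Coin-Betting and Truncated Models.** The betting view of parameter-free learning is due to Orabona and Pál (2016), and Chen et al. (2022) gave regret guarantees for it with truncated linear models. Raising a price by a share of the accepted value is familiar from primal-dual and local-ratio algorithms with constant approximation factors (Buchbinder et al., 2007; Paz and Schwartzman, 2017). Our analysis of such a rule uses chaining in the style of Garsia et al. (1970).

## 3 Preliminaries

**Linear Programs and Demands.** Unequal capacities reduce to equal ones by rescaling each resource. For a collection $S$ of requests, $\mathrm{OPT}(S,\kappa)$ is the largest value of a fractional allocation that gives each request a convex combination of its options and uses at most $\kappa$ units of each resource. For prices $\mathbf p\ge0$, let
$$U(r,\mathbf p)=\max_{(v,\mathbf a)\in r}\ v-\langle\mathbf p,\mathbf a\rangle\ \ge0 .$$
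The *demand* of $r$ at $\mathbf p$ is a maximizer, selected by a fixed rule. Weak duality states that
$$
\mathrm{OPT}(S,\kappa)\le\kappa\|\mathbf p\|_1+\sum_{r\in S}U(r,\mathbf p). \tag{2}
$$

**The Two-Faced Model.** Each buyer $j$ has two fixed requests. An independent fair coin decides which is the sample $\tilde r_j$ and which is the real request $r_j$ (Correa et al., 2020; Rubinstein et al., 2020). Conditioning on the unordered pairs $\{r_j,\tilde r_j\}$ reduces the single-sample model to this one, so we work with it from now on. We write $\mathrm{OPT}=\mathrm{OPT}((r_j)_j,B)$. The optimum of the samples has the same distribution.

**Parameters.** Let $L=1+\ln d$, $z^+=\max\{z,0\}$, and $\ln^+z=(\ln z)^+$. Throughout, $\varepsilon$ and $b$ satisfy
$$
0<\varepsilon\le10^{-3},\qquad \varepsilon^2b\ge L. \tag{3}
$$
Let $K$ be the smallest integer with $4^{-K-1}\le\varepsilon$, and set
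$$
\delta=\varepsilon/d,\qquad \bar b=(1+40\varepsilon)b,\qquad \beta_k=2^k\varepsilon\quad(k=0,\dots,K).
$$
We will use the consequences
$$4^{-K}>\varepsilon,\qquad \beta_k<\sqrt\varepsilon<1/24,\qquad 4(K+1)\le1/\varepsilon\le L/\varepsilon\le\varepsilon b .$$

## 4 Difficulties in Removing the Number of Resources

This section only motivates the design.

A natural plan is to learn prices on the samples and to stop selling when a resource runs out. When $B$ is fixed and $m$ is large, some resource will typically run out early. So, overflows must be handled locally. An option can be lost at any of $d$ resources, hence each resource can afford to lose only an $O(\varepsilon/d)$ fraction of the value that passes through it.

The second problem is the scale of the prices. A multiplicative price is a bet, and its initial wealth is subtracted from the welfare guarantee. If $\varepsilon\,\mathrm{OPT}$ is divided equally among the resources, a price may have to grow by a factor of order $m$. At rate $\varepsilon$, this takes about $\varepsilon^{-1}\log m$ excess units, which is affordable only if $B\gtrsim\varepsilon^{-2}\log m$. We would like to endow each resource in proportion to the value that will pass through it. However, that value depends on all the other prices.

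Finally, value and estimation error are correlated. A valuable buyer with many options chooses a cheap resource, and a resource may be cheap precisely because its samples were unusually light. Thus, an overflow can be rare for every fixed resource and still be likely for the resource that this buyer chooses.

## 5 Coin-Betting without Initial Wealth

We begin with one resource, which should sell about $b$ units in $T\ge b$ rounds. Let $\rho=b/T$. In round $t$ we post a price $p_t\ge0$ and observe a purchase $(v_t,a_t)\in[0,\infty)\times[0,1]$ with $v_t\ge p_ta_t$. The purchase may be $(0,0)$, and it may be chosen adversarially. The corresponding dual loss is
$$
\hat\ell_t(p)=\rho p+\max\{v_t-a_tp,\,0\}.
$$

**A Wealth Financed by the Losses.** Ordinary coin-betting sees only the slope, that is, the coin $a_t-\rho$. Following Chen et al. (2022), we let the wealth also depend on the position of the corner. Our modification differs from theirs: after each round, we credit the bettors with a $\delta$ fraction of the height $v_t$.

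> **Algorithm 1: Price of one resource**
>
> 1. Set $W_{0,k}=0$ for $k=0,\dots,K$.
> 2. For $t=1,\dots,T$:
>    - Post $p_t=\sum_{k=0}^K\beta_kW_{t-1,k}$ and receive $(v_t,a_t)$.
>    - For each $k$, set $W_{t,k}=\big(1+\beta_k(a_t-\rho)\big)W_{t-1,k}+2^{-k-1}\delta v_t$.

**Theorem 1.** *Assume (3), $T\ge b$, and $v_t\ge p_ta_t$ for all $t$. Let $V=\sum_tv_t$. Then Algorithm 1 satisfies*
$$
\sum_{t=1}^Tp_t(a_t-\rho)\ge-\delta V \tag{4}
$$
*and, for every $u\ge0$,*
$$
\sum_{t=1}^T\min\{v_t,ua_t\}\le(1+36\varepsilon)bu+2\delta V. \tag{5}
$$
*In particular, $\sum_t\big(\hat\ell_t(p_t)-\hat\ell_t(u)\big)\le36\varepsilon bu+3\delta V$.*

*Proof sketch.* The bettors cannot lose more than they were credited, which is (4). For (5), we shrink $a_t$ to $c_t=\min\{a_t,v_t/u\}$. This is the analogue of the shrunken gradient of Chen et al. (2022), except that the comparator, rather than the next iterate, determines the shrinkage. Each unit of $c_t$ brings a credit of order $\delta u$. If $\sum_tc_t$ greatly exceeded $b$, these credits would compound until the payments $\sum_tp_ta_t$ exceeded $V$, which is impossible. Appendix A gives the details. ∎

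**Comparison with Parameter-Free Bounds.** For $\varepsilon=\sqrt{L/b}$, the term that depends on $u$ is $36u\sqrt{bL}$. For linear losses, keeping the regret at the origin small forces an additional factor that grows with $u$ (Streeter and McMahan, 2012). Here the allowance at the origin is a fraction of $V$, so it adapts to the scale of the values.

**Overselling Is Confined to Cheap Purchases.** Call $v_t/a_t$ the *density* of a purchase with $a_t>0$. Let $M(x)$ be the total size of the purchases of density greater than $x$. The function $M$ is nonincreasing, and $\int_0^uM(x)\,dx=\sum_t\min\{v_t,ua_t\}$. Hence (5) gives
$$
\int_0^\infty\big(M(x)-(1+36\varepsilon)b\big)^+dx
=\sup_{u\ge0}\int_0^u\big(M(x)-(1+36\varepsilon)b\big)\,dx\le2\delta V. \tag{6}
$$
Algorithm 1 may sell far more than $b$ units. However, everything beyond the densest $(1+36\varepsilon)b$ units is worth at most $2\delta V$.

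## 6 Enforcing a Capacity with One Sample

We next discard the cheap excess online. An *item* has a size in $[0,1]$ and a nonnegative density. Items of size zero are ignored. We are given finitely many fixed pairs of items. In each pair, an independent fair coin makes one item a sample and the other one real. The samples are shown first, and then the real items arrive.

For $k=0,\dots,K$, define
$$
R_k=4^{-k}(1+56\varepsilon)b,\qquad s_k=8(k+1)2^{-k}\varepsilon b,\qquad Q_k=R_k-R_{k+1}+6s_k,
$$
with the convention $R_{K+1}=0$.

> **Algorithm 2: Filter of one resource**
>
> 1. Give each item an independent uniform label in $(0,1)$. One item *beats* another if its pair (density, label) is lexicographically larger.
> 2. Create empty bins $0,\dots,K$. Bin $k$ is *open* while the total size in it is at most $Q_k$.
> 3. When a real item arrives:
>    - Compute its *score*, the total size of the samples that beat it.
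>    - Among the open bins $k$ with score $<R_k$, place it in the one of largest index.
>    - If there is no such bin, *veto* it.

**Theorem 2.** *Assume (3). Algorithm 2 places items of total size at most $(1+250\varepsilon)b$. For $x\ge0$, let $\mu(x)$ be the expected total size of the real items of density greater than $x$. Let $Y(x)$ be the maximum, over all arrival orders, of the total size of the vetoed items of density greater than $x$. Then*
$$
\mathbb E[Y(x)]\le(\mu(x)-\bar b)^++4\delta\mu(x).
$$

*Proof sketch.* The real items with score in $[R_{k+1},R_k)$ have total size about $R_k-R_{k+1}$ at most. The slack $6s_k$ makes their expected overflow $O(\delta R_k)$. Items of density greater than $x$ rarely have a score much larger than $\mu(x)$, so only the overflows at that scale and below affect them. The very best items are handled individually. Appendix B gives the details. ∎

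The second term is proportional to $\mu(x)$ even when $\mu(x)$ is tiny. This is what protects a rare buyer whose value dominates the optimum.

## 7 Optimal Guarantee through Coordinate-wise Prices

We now give each resource its own copy of both algorithms. Set
$$
\varepsilon=2\sqrt{L/B},\qquad b=\frac{B}{2(1+250\varepsilon)}.
$$
If $\varepsilon>10^{-3}$, the bound below is trivial and we reject everybody. Otherwise $b\ge0.4B$, so (3) holds. If $n\le B$, we give every buyer her most valuable option. In the remaining case, we make $n$ even by adding a null buyer if needed, and we set $T=n/2\ge b$.

An option $(v,\mathbf a)$ *induces* at resource $i$ an item of size $a_i$, with density $v/a_i$ if $a_i>0$.

> **Algorithm 3: Allocation from a single sample**
>
> Draw a uniformly random permutation $\pi$ of the buyers. Run two instances of the following steps, the second with $\pi(t)$ and $\pi(T+t)$ exchanged for all $t\le T$.
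>
> 1. *Train.* For $t=1,\dots,T$, let $\mathbf p_t$ be the prices of $m$ copies of Algorithm 1. Let $(v_t,\mathbf a_t)$ be the demand of $\tilde r_{\pi(t)}$ at $\mathbf p_t$. Feed $(v_t\mathbf 1[a_{t,i}>0],\,a_{t,i})$ to copy $i$.
> 2. *Calibrate.* For each $t$, compute the demand of $\tilde r_{\pi(T+t)}$ at $\mathbf p_t$. Give the items it induces, as samples, to $m$ copies of Algorithm 2.
> 3. *Serve.* When buyer $\pi(T+t)$ arrives, compute the demand of $r_{\pi(T+t)}$ at $\mathbf p_t$ and send the induced items to the filters. Allocate this option if no filter vetoes, and allocate $(0,\mathbf 0)$ otherwise. A placed item stays in its bin in either case.

**Theorem 3.** *In the two-faced model, and hence in the single-sample model, Algorithm 3 never exceeds a capacity and satisfies*
$$
\mathbb E[\mathrm{ALG}]\ge\left(1-2000\sqrt{\frac{1+\ln d}{B}}\right)\mathbb E[\mathrm{OPT}].
$$
*This holds even if the arrival order depends on all the requests, samples, and random bits.*

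*Proof sketch.* By (2) and (4), the training demands of one instance are worth nearly half of the optimum. The real demands have the same expected value. By (6), the training demands oversell only cheap items, and a martingale argument transfers this property to the calibration demands. Once the prices are fixed, the coins of the served buyers are still fresh. So, Theorem 2 applies to each resource, however the training steered value towards it. Each resource loses an $O(\varepsilon/d)$ fraction of its value, and each option is counted at most $d$ times. Appendix C gives the details. ∎

**Comparison with Previous Bounds.** Theorem 3 gives a $(1-\varepsilon)$-approximation with capacities $O(\varepsilon^{-2}\log(2d))$, compared with $O(\varepsilon^{-2}\log(m/\varepsilon))$ in Faw et al. (2026). For generalized assignment and capacitated matching, the ratio is $1-O(1/\sqrt B)$ in markets of any size.

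**Optimality.** Ghuge et al. (2025, Appendix C) show that capacities $\Omega(\varepsilon^{-2}\log m)$ are necessary even when the distributions are known. An instance with $d$ resources has sparsity at most $d$, so the term $\log d$ is needed. For $d=1$, a loss of $\Omega(1/\sqrt B)$ is unavoidable with a single resource (Hajiaghayi et al., 2007).

**Running Time.** In a round with $a_{t,i}=0$, bettor $k$ of resource $i$ only multiplies its wealth by $1-\beta_k\rho$. So, we store the wealths of resource $i$ only in the rounds where it is purchased. A binary search and a table of powers then recover any $p_{t,i}$ in $O(K+\log n)=O(\log n)$ operations. Scores are read from sorted prefix sums. The total is $O((\mathrm{nnz}+n+m)\log n)$ arithmetic operations and comparisons, where $\mathrm{nnz}$ counts the nonzero numbers in the input.

**Incentives.** At any moment, filter $i$ accepts the items above a density threshold $\theta_i$ that does not depend on the current request. A buyer with a single nonnull option $(v,\mathbf a)$ is therefore served, up to ties, exactly when $v$ exceeds $\max\{\langle\mathbf p_t,\mathbf a\rangle,\max_{i:a_i>0}\theta_ia_i\}$. For any fixed order, charging this amount makes it optimal to report $v$ truthfully. Unlike Ghuge et al. (2025), we do not obtain truthfulness for buyers with several options.

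### 7.1 Smaller Samples

Theorem 3 also covers the model of Kaplan et al. (2020), where the sample is a random part of an adversarial instance.

**Corollary 4.** *Let $g,h\ge1$ be known integers. An adversary fixes $(g+1)h$ requests, and a uniformly random set of $h$ of them is revealed. The others arrive in an order that may depend on this set, but not on the random bits of the algorithm. Then one can obtain a $1-2003\sqrt{gL/B}$ fraction of the expected optimum of the arriving requests.*

*Proof.* Number the revealed requests at random. Assign the arrivals to the cells of a $g\times h$ table by a uniformly random bijection. For each row, pair its $j$-th request with the $j$-th revealed request. Given these unordered pairs, the row is a two-faced instance. Run Algorithm 3 on it with capacity $B/g$. Each row is a uniformly random $1/g$ fraction of the arriving requests. Apply Theorem 3 and Lemma 8 (Appendix C) to each row, and sum. ∎

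## 8 Conclusion

One sample per buyer gives, under adversarial arrivals, the same sparsity guarantee as a random order. The key step is to finance each price with the heights of its own truncated losses, so that no global scale has to be shared among the resources.

We did not optimize the constants, and they are too large for practical use. Our algorithm also needs to know an upper bound on $d$. The main question left open is whether (1) can be achieved by a truthful mechanism for buyers with many options.

## Appendix A. Proof of Theorem 1

Fix $u>0$, and let $c_t=\min\{a_t,v_t/u\}$ and $C=\sum_tc_t$. We measure time by shrunken size. For $y\in(0,C]$, let $\tau(y)$ be the first $t$ with $c_1+\dots+c_t\ge y$. The set $\{y:\tau(y)=t\}$ is a half-open interval of length $c_t\le1$. For an interval $I$, let $\bar\tau(I)$ be the average of $\tau$ over $I$.

**Lemma 5.** *Let $I,I'\subset(0,C]$ be intervals of positive length with $\inf I'\ge\sup I+1$. Let $D$ be the distance between their midpoints. Under the assumptions of Theorem 1, for every $k\in\{0,\dots,K\}$,*
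$$
D\le\rho\big(\bar\tau(I')-\bar\tau(I)\big)+2+2\beta_kD+\frac1{\beta_k}\ln^+\frac{2V}{\varepsilon\delta u\,|I|\,|I'|}.
$$

*Proof.* Write $\beta=\beta_k$ and $\lambda=\beta(1+\beta)$. All the factors $1+\beta_k(a_t-\rho)$ are positive, so all the wealths are nonnegative. Unrolling the update and using $2^{-k-1}\beta=\varepsilon/2$, we get
$$
p_t\ge\beta W_{t-1,k}=\frac{\varepsilon\delta}2\sum_{s<t}v_s\prod_{s<l<t}\big(1+\beta(a_l-\rho)\big).
$$
We have $v_s\ge uc_s$, $a_l\ge c_l$, and $v_t\ge p_tc_t$. Therefore
$$
V\ge\frac{\varepsilon\delta u}2\sum_{s<t}c_sc_t\prod_{s<l<t}\big(1+\beta(c_l-\rho)\big). \tag{7}
$$
Recall that $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and that $(c-\rho)^2\le c+\rho$ for $c,\rho\in[0,1]$. Hence
$$
\ln\big(1+\beta(c-\rho)\big)\ge\beta(1-\beta)c-\lambda\rho\ge\lambda\big((1-2\beta)c-\rho\big).
$$
For $y\in I$ and $y'\in I'$, we have $\tau(y)<\tau(y')$ and $\sum_{\tau(y)<l<\tau(y')}c_l\ge y'-y-2$. So, the double sum in (7) is at least
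$$
\int_I\int_{I'}\exp\Big(\lambda\big[(1-2\beta)(y'-y-2)-\rho(\tau(y')-\tau(y))\big]\Big)\,dy'\,dy .
$$
By Jensen's inequality, this is at least
$$
|I|\,|I'|\exp\Big(\lambda\big[(1-2\beta)(D-2)-\rho(\bar\tau(I')-\bar\tau(I))\big]\Big).
$$
Take logarithms, and use $\lambda\ge\beta$ and $(1-2\beta)(D-2)\ge D-2\beta D-2$. ∎

*Proof of Theorem 1.* Summing the updates over $k$ and $t$ gives
$$0\le\sum_kW_{T,k}\le\sum_tp_t(a_t-\rho)+\delta V,$$
which is (4).

Inequality (5) is trivial for $u=0$. For $u>0$, it reads $C\le(1+36\varepsilon)b+2\delta V/u$, so we may assume that $C>b$. For $k=0,\dots,K+1$, let
$$I_k=\big[\tfrac14\,4^{-k}C,\ \tfrac34\,4^{-k}C\big],\qquad I_k^*=C-I_k .$$
Note that $I_0^*=I_0$. Consider the chain, ordered from left to right,
$$
I_{K+1},\dots,I_1,\ I_0,\ I_1^*,\dots,I_{K+1}^*.
$$
For each $k\le K$, two pairs of neighbors have indices $k$ and $k+1$. The gap in such a pair is $4^{-k}C/16\ge\varepsilon b/16\ge1$. Moreover, $D=\frac38\,4^{-k}C$ and $|I|\,|I'|=16^{-k-1}C^2$.

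Apply Lemma 5 to each such pair with bettor $k$, and sum the $2(K+1)$ inequalities. Let $\Lambda=\ln^+\frac{32V}{\varepsilon\delta uC^2}$. The terms add up as follows.

- The distances $D$ sum to $(1-4^{-K-1})C\ge(1-\varepsilon)C$.
- The terms with $\bar\tau$ telescope to at most $\rho T=b$.
- The constants sum to $4(K+1)\le\varepsilon b$.
- The terms $2\beta_kD$ sum to at most $\frac32\varepsilon C\sum_k2^{-k}\le3\varepsilon C$.
- The logarithmic terms sum to at most $\frac2\varepsilon\sum_k2^{-k}(\Lambda+k\ln16)\le\frac4\varepsilon(\Lambda+\ln16)$.

By (3), $\varepsilon\delta C^2\ge b/d$. Let $z=V/(dub)$. Since $\ln^+z\le z/e$,
$$
\Lambda+\ln16\le\ln(512d^2)+\ln^+z\le7L+z/e .
$$
Using (3) again, the logarithmic terms sum to at most $28\varepsilon b+1.5\,\delta V/u$. Altogether,
$$
(1-4\varepsilon)C\le(1+29\varepsilon)b+1.5\,\delta V/u .
$$
For $\varepsilon\le10^{-3}$, this implies (5).

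Finally, $\sum_t\hat\ell_t(p_t)=V-\sum_tp_t(a_t-\rho)$ and $\sum_t\hat\ell_t(u)=bu+V-\sum_t\min\{v_t,ua_t\}$. The regret bound follows from (4) and (5). ∎

## Appendix B. Proof of Theorem 2

We use the standard Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and $s>0$, then
$$
\begin{aligned}
\Pr[X\ge\alpha+s]&\le e^{-s^2/(2(\alpha+s))}&&\text{if }\mathbb EX\le\alpha,\\
\Pr[X\le\alpha-s]&\le e^{-s^2/(2\alpha)}&&\text{if }\mathbb EX\ge\alpha>0.
\end{aligned} \tag{8}
$$

Note that $\mu(x)$ is half the total size of all the items, real or sample, of density greater than $x$. Let $\nu(x)$ be half the total size of the items of density exactly $x$, and let $\bar\mu$ be half the total size of all the items. Define the *rank* of an item of density $x$ and label $\omega$ as
$$\mu(x)+(1-\omega)\nu(x).$$
One item beats another exactly when its rank is smaller. An item has density greater than $x$ exactly when its rank is less than $\mu(x)$.

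For an interval $I$, let $N(I)$ and $\tilde N(I)$ be the total sizes of the real items and of the samples with rank in $I$. Each is a sum of independent $[0,1]$-valued variables, one per pair, and has mean $|I\cap[0,\bar\mu]|$. *Conditioning on one pair* will mean fixing its coin and its labels. This preserves independence and changes each mean by at most $1$.

A real item of rank $y$ has score $\tilde N([0,y))$. We say that it has *class* $k$ if its score lies in $[R_{k+1},R_k)$. Let $G_k$ be the total size of class $k$, and let $O_k=(G_k-Q_k)^+$. None of these quantities depends on the arrival order.

**Lemma 6.** *For every $k$, $\mathbb E[O_k]\le\delta R_k/100$. Moreover, $\Pr[G_K>Q_K]\le\delta$, even after conditioning on one pair.*

*Proof.* Let $s\ge s_k$, and note that $s_k\ge1$. If $G_k>R_k-R_{k+1}+6s$, then one of the following events occurs.

1. An item of class $k$ has rank below $R_{k+1}-2s$. Then $\tilde N([0,R_{k+1}-2s))\ge R_{k+1}$, while the mean of this variable is at most $R_{k+1}-s$.
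2. An item of class $k$ has rank above $R_k+2s$. Then $\bar\mu>R_k+2s$ and $\tilde N([0,R_k+2s))<R_k$, while the mean is at least $R_k+s$.
3. $N([R_{k+1}-2s,R_k+2s])>R_k-R_{k+1}+6s$, while the mean is at most $R_k-R_{k+1}+5s$.

These bounds on the means hold with or without conditioning on one pair. By (8), each event has probability at most $\exp(-s^2/(2R_k+12s))$. Since $R_k\le2\cdot4^{-k}b$,
$$
\frac s{2R_k+12s}\ge\min\Big\{\frac{s_k}{4R_k},\frac1{24}\Big\}\ge\beta_k .
$$
Hence $\Pr[G_k>R_k-R_{k+1}+6s]\le3e^{-\beta_ks}$.

We have $\beta_ks_k=8(k+1)\varepsilon^2b\ge8(k+1)+\ln d$. Taking $k=K$ and $s=s_K$ gives
$$\Pr[G_K>Q_K]\le3e^{-8(K+1)}/d\le4^{-K-1}/d\le\delta .$$
Integrating over $s$ and using $1/\beta_k\le\varepsilon b$ gives
$$
\mathbb E[O_k]\le6\int_{s_k}^\infty3e^{-\beta_ks}\,ds\le18e^{-8(k+1)}\delta b\le\delta R_k/100 .\qquad∎
$$

**Lemma 7.** *In every arrival order, the vetoed items of classes $k,\dots,K$ have total size at most $\sum_{l\ge k}O_l$. An item of class $K$ can be vetoed only if $G_K>Q_K$.*

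*Proof.* An item of class $l$ visits the bins $l,l-1,\dots,0$ until it finds an open one. Let $F_k$ be the total size turned away by bin $k$, with $F_{K+1}=0$. The visitors of bin $k$ have total size $G_k+F_{k+1}$. If the bin turns an item away, it already holds more than $Q_k$. So,
$$F_k\le(G_k+F_{k+1}-Q_k)^+\le O_k+F_{k+1}.$$
Every vetoed item of class at least $k$ was turned away by bin $k$, and both claims follow. ∎

*Proof of Theorem 2.* Bin $k$ ends with size at most $Q_k+1$. Since $\sum_{k\ge0}(k+1)2^{-k}=4$,
$$
\sum_k(Q_k+1)\le R_0+192\varepsilon b+K+1\le(1+250\varepsilon)b .
$$

Fix $x$ and let $\xi=\mu(x)$. We must bound the vetoed size among the real items of rank less than $\xi$. We will use the following observation. Suppose that, conditionally on its own pair, a real item of rank $y$ has some property with probability at most $\phi(y)$. Then the real items of rank less than $\xi$ with this property have expected total size at most $\int_0^\xi\phi(y)\,dy$. This follows from $\mathbb E[N(I)]\le|I|$.

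Each real item of rank $y<\xi$ is of one of four kinds. For each kind, we bound the vetoed size by a quantity that does not depend on the order.

**Class $K$.** By Lemma 7, a veto requires $G_K>Q_K$. By Lemma 6, we may take $\phi=\delta$. The contribution is at most $\delta\xi$.

**Class $k<K$ and score less than $2\xi$.** Here $R_k=4R_{k+1}<8\xi$. Let $k_0\le K$ be the smallest index with $R_{k_0}<8\xi$; if there is none, this case is empty. By Lemmas 6 and 7, the contribution is at most
$$\sum_{l\ge k_0}\delta R_l/100\le\delta R_{k_0}/75\le\delta\xi .$$

**Class $k<K$ and score at least $2\xi$.** Here the score is at least $z=\max\{2y,R_K\}$, and $z\ge\varepsilon b\ge L/\varepsilon$. The conditional mean of the score is at most $y+1\le2z/3$. By (8), the conditional probability of this case is at most
$$e^{-z/18}\le e^{-1/(18\varepsilon)}/d\le\delta .$$
The contribution is at most $\delta\xi$.

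**Score at least $R_0$.** The ranks above $\bar b$ contribute at most $(\xi-\bar b)^+$. For $y\le\bar b$, apply (8) with $\alpha=y+1$ and $s=R_0-y-1\ge15\varepsilon b+\bar b-y$. Since $R_0\le2b$, we have
$$s^2/(2R_0)\ge\varepsilon s\ge L+\varepsilon(\bar b-y).$$
So, we may take $\phi(y)=e^{-\varepsilon(\bar b-y)}/d$. This function is increasing, hence
$$
\int_0^{\min\{\xi,\bar b\}}\phi(y)\,dy\le\frac\xi{\bar b}\int_0^{\bar b}\phi(y)\,dy\le\frac{\xi}{d\varepsilon\bar b}\le\delta\xi .
$$

Adding the four contributions completes the proof. ∎

## Appendix C. Proof of Theorem 3

We need two lemmas. The first is a version of the sampling lemma of Kesselheim et al. (2018), proved with their rescaling argument.

**Lemma 8.** *Let $\mathcal R$ be a collection of $n$ requests, and let $S$ be a uniformly random subcollection of size $qn\ge1$. Then*
$$\mathbb E[\mathrm{OPT}(S,qB)]\ge\Big(1-3\sqrt{L/(qB)}\Big)\,q\,\mathrm{OPT}(\mathcal R,B).$$

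*Proof.* Let $\kappa=qB$ and $\lambda=\sqrt{L/\kappa}$. We may assume that $\lambda\le1$. Restrict an optimal fractional allocation of $\mathcal R$ to $S$, and let $Z_i$ be its load on resource $i$. For an option with support $A$, let $H=\max_{i\in A}(Z_i-\kappa)^+$, with $H=0$ if $A$ is empty. Multiply the weight of this option by $\kappa/(\kappa+H)\ge1-H/\kappa$. The resulting allocation respects the capacity $\kappa$.

Condition on the event that the request owning the option is in $S$, which has probability $q$. This request adds at most $1$ to $Z_i$. The rest of $Z_i$ is a sum of numbers in $[0,1]$ sampled without replacement, with mean at most $\kappa$. Its moment generating function is at most the one for sampling with replacement (Hoeffding, 1963, Theorem 4). Hence
$$\mathbb Ee^{\lambda(Z_i-\kappa)}\le e^{\lambda+(e^\lambda-1-\lambda)\kappa}\le e^{\lambda+\lambda^2\kappa}.$$
It follows that $\mathbb Ee^{\lambda H}\le1+de^{\lambda+\lambda^2\kappa}\le e^{L+\lambda+\lambda^2\kappa}$. By Jensen's inequality, $\mathbb EH\le2\sqrt{L\kappa}+1\le3\sqrt{L\kappa}$. Summing over the options gives the claim. ∎

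The second lemma starts from the usual supermartingale for conditionally symmetric variables (de la Peña, 1999). We need its error term to be proportional to $\mathbb EM$, because we will integrate it over all densities.

**Lemma 9.** *Let $(X_t,X_t')\in[0,1]^2$, $t=1,\dots,T$, be adapted to a filtration $(\mathcal F_t)$. Assume that $(X_t,X'_t)$ and $(X'_t,X_t)$ have the same law given $\mathcal F_{t-1}$. Let $M=\sum_tX_t$ and $M'=\sum_tX'_t$. Then*
$$
\mathbb E\big(M'-(1+2\varepsilon)M-L/\varepsilon\big)^+\le2\delta\,\mathbb EM .
$$

*Proof.* Let $Z=\varepsilon(M'-(1+2\varepsilon)M)$. Then $Z=\sum_t\Delta_t$, where
$$
\Delta_t=\varepsilon(1+\varepsilon)(X'_t-X_t)-\varepsilon^2(X_t+X'_t).
$$
By symmetry,
$$
\mathbb E[e^{\Delta_t}\mid\mathcal F_{t-1}]
=\mathbb E\Big[e^{-\varepsilon^2(X_t+X'_t)}\cosh\big(\varepsilon(1+\varepsilon)(X'_t-X_t)\big)\,\Big|\,\mathcal F_{t-1}\Big]\le1 .
$$
The inequality uses $\cosh z\le e^{z^2/2}$, $(X'_t-X_t)^2\le X_t+X'_t$, and $(1+\varepsilon)^2\le2$. Thus $\mathbb Ee^Z\le1$. Since $\mathbb EM'=\mathbb EM$, we also have $\mathbb EZ=-2\varepsilon^2\mathbb EM$.

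The function $e^z-1-z$ is nonnegative, and its derivative is at least $ed-1\ge d$ for $z\ge L$. So, it dominates $d(z-L)^+$. Taking expectations gives $d\,\mathbb E(Z-L)^+\le2\varepsilon^2\mathbb EM$. Divide by $d\varepsilon$. ∎

*Proof of Theorem 3.* We may assume that $\varepsilon\le10^{-3}$ and $n>B$. By Theorem 2, each of the two instances uses at most $(1+250\varepsilon)b=B/2$ units of each resource. Hence the allocation is feasible. By symmetry, it is enough to analyze the first instance.

Let $V=\sum_tv_t$ and $V_i=\sum_tv_t\mathbf 1[a_{t,i}>0]$. Sparsity gives $\sum_iV_i\le dV$. A demand has nonnegative utility and all prices are nonnegative, so every copy of Algorithm 1 satisfies the assumptions of Theorem 1.

**Value of the training demands.** We have $v_t=U(\tilde r_{\pi(t)},\mathbf p_t)+\langle\mathbf p_t,\mathbf a_t\rangle$. Summing (4) over the resources gives
$$
(1+\varepsilon)V\ge\sum_{t=1}^T\big(U(\tilde r_{\pi(t)},\mathbf p_t)+\rho\|\mathbf p_t\|_1\big).
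$$
Condition on all the coins and on $\pi(1),\dots,\pi(t-1)$. This fixes $\mathbf p_t$. The sample $\tilde r_{\pi(t)}$ is uniform in the collection $S_t$ of the $n_t=n-t+1$ remaining samples. By (2) and $\rho=2b/n$, the conditional expectation of the $t$-th term is at least
$$
\frac{\mathrm{OPT}(S_t,\rho n_t)}{n_t}\ge\frac{2b}B\cdot\frac{\mathrm{OPT}(S_t,n_tB/n)}{n_t},
$$
where we scaled an allocation by $2b/B\le1$. Apply Lemma 8 with $q=n_t/n\ge1/2$, and note that $3\sqrt{2L/B}\le3\varepsilon$. Averaging over the coins, we obtain
$$
\mathbb EV\ge\frac{1-3\varepsilon}{(1+\varepsilon)(1+250\varepsilon)}\cdot\frac{\mathbb E[\mathrm{OPT}]}2\ge(1-254\varepsilon)\frac{\mathbb E[\mathrm{OPT}]}2 . \tag{9}
$$

**From training to calibration.** Let $\mathcal F_t$ be generated by all the coins and by $\pi(s),\pi(T+s)$ for $s\le t$. Given $\mathcal F_{t-1}$, the vector $\mathbf p_t$ is fixed, and $(\pi(t),\pi(T+t))$ is a uniform ordered pair of distinct unused buyers. Hence, the training and calibration demands of round $t$ are conditionally exchangeable.

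Let $M_i(x)$ be the total size of the items of density greater than $x$ that the training demands induce at resource $i$. Define $M_i'(x)$ in the same way for the calibration demands. Lemma 9 applies to this pair. Since $(1+2\varepsilon)(1+36\varepsilon)b+L/\varepsilon\le\bar b$, it gives
$$
\mathbb E\big(M'_i(x)-\bar b\big)^+\le(1+2\varepsilon)\,\mathbb E\big(M_i(x)-(1+36\varepsilon)b\big)^++2\delta\,\mathbb EM_i(x).
$$
Integrate over $x$, using (6) and $\int_0^\infty M_i(x)\,dx=V_i$. We get
$$
\int_0^\infty\mathbb E\big(M'_i(x)-\bar b\big)^+dx\le5\delta\,\mathbb EV_i . \tag{10}
$$

**Value lost to vetoes.** Let $\mathcal G$ be generated by $\pi$ and by the coins of buyers $\pi(1),\dots,\pi(T)$. Given $\mathcal G$, all the prices are fixed. So, the two requests of buyer $\pi(T+t)$ have fixed demands, which induce a fixed pair of items at each resource. The coins of these buyers remain independent and fair. Thus Theorem 2 applies to filter $i$ conditionally on $\mathcal G$, with
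$$\mu_i(x)=\mathbb E[M'_i(x)\mid\mathcal G].$$

The value of an option equals the size of its item at resource $i$ times the density of that item, whenever the size is positive. Hence, in every arrival order, the options vetoed by filter $i$ have total value at most $\int_0^\infty Y_i(x)\,dx$. By Theorem 2, Jensen's inequality, (10), and $\mathbb E\mu_i(x)=\mathbb EM_i(x)$,
$$
\mathbb E\int_0^\infty Y_i(x)\,dx\le\int_0^\infty\Big(\mathbb E\big(M_i'(x)-\bar b\big)^++4\delta\,\mathbb E\mu_i(x)\Big)dx\le9\delta\,\mathbb EV_i .
$$
Summing over $i$, the vetoes cost at most $9\delta d\,\mathbb EV=9\varepsilon\,\mathbb EV$ in expectation.

**Putting the pieces together.** Given $\mathcal G$, each real demand has the same law as the corresponding calibration demand. By exchangeability, the real demands therefore have expected total value $\mathbb EV$. So, the first instance collects at least $(1-9\varepsilon)\mathbb EV$ in expectation. Adding the two instances and using (9),
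$$
\mathbb E[\mathrm{ALG}]\ge(1-263\varepsilon)\,\mathbb E[\mathrm{OPT}].
$$
Since $\varepsilon=2\sqrt{L/B}$, this implies the stated bound. ∎
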